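# Span-Based Sample Complexity of Sample Average Approximation and of Optimal Learning in Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinite-horizon stochastic control when the dynamics are known and the law of the i.i.d. noise must be learned from $N$ samples. The standard method is sample average approximation (SAA), and asymptotic theory suggests that its sample size need not grow with the horizon $\Gamma=\frac1{1-\gamma}$. We settle the finite-sample question for finite models, allowing only logarithmic dependence on the numbers of states and actions.

For weakly communicating problems with optimal bias span $\mathsf H\le\Gamma$, SAA estimates the normalized optimal *value* to accuracy $\varepsilon$ from $\widetilde O(\mathsf H/\varepsilon^2)$ samples. Its *policy*, however, needs
$$\widetilde\Theta\Big(\frac{\mathsf H}{\varepsilon^2}+\frac{\Gamma\mathsf H}{\varepsilon}+\frac{\Gamma^{4/3}\mathsf H^{1/3}}{\varepsilon^{2/3}}\Big)$$
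samples. For the average reward, SAA with the best possible discount factor needs $\widetilde\Theta(\mathsf H^2/\varepsilon^2)$ samples.

These costs are avoidable. A recursive algorithm built from polylogarithmically many SAA calls attains the minimax rate $\widetilde\Theta((\mathsf B+\mathsf H)/\varepsilon^2)$ in general (multichain) problems with transient time $\mathsf B$, however long the horizon and without knowing $\mathsf B$ or $\mathsf H$.

## 1 Introduction

In inventory control, queueing and energy storage, the state evolves as $S_{t+1}=f(S_t,A_t,\xi_t)$. The map $f$ is known, and only the law of the noise $\xi_t$ is uncertain. Given samples $\xi_1,\dots,\xi_N$, the usual approach is to replace this law by the empirical one and solve the resulting problem. This is sample average approximation (SAA).

A basic question is how $N$ must grow as the discount factor approaches one. Using a central limit theorem for the optimal value, Shapiro and Cheng [12] argued that the sample size needed for a given relative error is insensitive to the discount factor; see also [8, Section 5.3.3]. To our knowledge, it has remained open whether this holds at finite sample sizes, and whether it holds for the policy that SAA returns.

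The question resembles learning from a generative model, where the plug-in method is minimax optimal [1, 9, 20]. Those proofs, however, rely on independent samples at different state-action pairs. Here every pair shares the same $N$ samples, and $N$ may be far smaller than the number of states.

**Our contributions.** We determine the sample complexity of SAA and the minimax sample complexity, each up to logarithmic factors.

- The SAA value is insensitive to the discount factor at every sample size (Theorem 1).
- The SAA policy is not. Theorems 1 and 2 give matching bounds with three regimes, ending in a $\Gamma^{4/3}$ dependence on the horizon.
- Planning with a different discount factor does not restore optimality, even if an oracle chooses it (Theorem 3).
- A different algorithm has no dependence on the horizon and is minimax optimal, including for multichain problems (Theorems 4 and 5).

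The upper bounds rest on an idea of Zurek and Chen [19]: the variance accumulated by the optimal value function is governed by the bias span and by the time spent in transient states, rather than by the horizon. We use a form of this principle that holds for all policies and all time scales at once. That form is preserved by the perturbations in our recursion, which removes the need for independence across pairs.

### 1.1 Comparison with related work on stochastic control

Table 1 collects the relevant bounds.

| Method | Number of samples $N$ | Reference | Comments |
|---|---|---|---|
| SAA policy | $\widetilde O(\Gamma^2\mathsf H^2/\varepsilon^2)$ | Hoeffding and [15] | weakly communicating |
| SAA value | $\widetilde O(\mathsf H/\varepsilon^2)$ | Theorem 1 | weakly communicating |
| SAA policy | $\widetilde\Theta\big(\frac{\mathsf H}{\varepsilon^2}+\frac{\Gamma\mathsf H}{\varepsilon}+\frac{\Gamma^{4/3}\mathsf H^{1/3}}{\varepsilon^{2/3}}\big)$ | Theorems 1, 2 | weakly communicating |
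| SAA policy | $\widetilde\Theta(\Gamma/\varepsilon^2+\Gamma^2/\varepsilon)$ | Theorems 1, 2 | any discounted problem |
| SAA, best discount | $\widetilde\Theta(\mathsf H^2/\varepsilon^2)$ | Theorems 1, 3 | average reward |
| Perturbed plug-in | $\widetilde O((\mathsf B+\mathsf H)/\varepsilon^2)$ | [19] | needs independent pairs |
| Dyadic value iteration | $\widetilde O(\mathsf H/\varepsilon^2)$ | [5] | weakly communicating; see Section 1.2 |
| Recursive SAA | $\widetilde O((\mathsf B+\mathsf H)/\varepsilon^2)$ | Theorem 4 | general MDPs |
| Lower bound | $\Omega((\mathsf B+\mathsf H)/\varepsilon^2)$ | Theorem 5, [19] | any algorithm |

**Table 1: Samples needed for normalized error $\varepsilon$.** Generative-model bounds are counted per state-action pair.

The results of [12], and the recent limit theory of Chen, Isik and Milz [4], describe a fixed problem as $N\to\infty$. Our results are consistent with them. The two new terms in the policy error decay faster than $N^{-1/2}$, so a central limit theorem does not detect them.

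In reinforcement learning the model is called an MDP with exogenous inputs, and finite-horizon versions are studied in [14, 17]. Pla et al. [10] prove minimax PAC bounds for discounted MDPs with i.i.d. exogenous contexts.

### 1.2 Comparison with related work on generative models

With independent samples, the plug-in policy needs only $\widetilde O(\Gamma/\varepsilon^2)$ samples per pair [9, 20]. With a tuned discount factor it needs $\widetilde O(\mathsf H/\varepsilon^2)$ for the average reward [19, 20]. Theorems 2 and 3 show that both statements fail under shared noise.

Variance-reduced methods [13, 16] use fresh samples in each stage and do not depend on independence in the same way. The closest work to Theorem 4 is by Chen, Lu and Zhang [5], who obtain the optimal discounted and weakly communicating rates with a model-free algorithm. They state their results for a generative model, but their confidence bounds are applied pair by pair and appear to carry over to shared noise. We therefore do not claim those two rates as new. The main new content of Theorem 4 is the multichain case, and its algorithm is different.

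## 2 Problem setup and preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S$ and $A$. The noise $\xi$ has an unknown law on an arbitrary measurable space. The next state $f(s,a,\xi)$ and the reward $r(s,a,\xi)\in[0,1]$ are known measurable functions. They define an MDP whose kernel $P_{sa}$ is the law of $f(s,a,\xi)$. The learner receives $N\ge3$ i.i.d. copies of $\xi$ and outputs a stationary policy.

For $u\in\mathbb R^{\mathcal S}$, we write $Pu$ and $\mathbb V[u]$ for the mean and variance of $u\circ f$, as functions of $(s,a)$. A function of $s$ is also regarded as a function of $(s,a)$. We write $\|u\|_{\rm span}=\max u-\min u$, and $\widehat{\mathbb E}$ for an empirical mean over $\xi$. The letters $C,c$ denote positive absolute constants. For a failure probability $\delta\in(0,1)$, put $L=2\log(8SAN/\delta)$.

**Reward criteria.** For $\gamma\in[0,1)$, let $V^\pi_\gamma$ and $V^\star_\gamma$ be the discounted value functions. Put $\Gamma=\frac1{1-\gamma}$ and $J_\gamma^\pi=(1-\gamma)V_\gamma^\pi$. For $\gamma=1$, put $\Gamma=\infty$ and let $J_1^\pi=\rho^\pi$ be the long-run average reward, with optimum $\rho^\star$. The error of a policy is
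$$\operatorname{err}_\gamma(\pi)=\|J^\star_\gamma-J^\pi_\gamma\|_\infty\in[0,1].$$

**Complexity parameters.** We use the standard classification of MDPs [11]. Let $h^\star$ be the bias of a Blackwell-optimal policy, and let $\mathsf H\ge1$ be an upper bound on $\|h^\star\|_{\rm span}$. As in [19], $\mathsf B$ is the largest expected time to reach a recurrent state, over initial states and deterministic stationary policies. Set $\Lambda=\mathsf H$ if the MDP is weakly communicating, and $\Lambda=\mathsf B+\mathsf H$ otherwise.

**Auxiliary problems.** A *problem* $(z,k)$ has the same dynamics, a bounded reward $z(s,a,\xi)$, and discount factor $\gamma_k=1-1/k$, where $k\ge1$ is real. The original discounted problem is $(r,\Gamma)$.

## 3 Main results for sample average approximation

**Algorithm 1: $\mathrm{SAA}(z,k)$.** Given a batch of samples, return the solution of
$$\widehat V(s)=\max_a\widehat{\mathbb E}\big[z+\gamma_k\widehat V\circ f\big](s,a).$$

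The *SAA policy* $\widehat\pi_\gamma$ selects a maximizing action in this equation, for the problem $(r,\Gamma)$ with all $N$ samples.

**Theorem 1 (Sample Complexity of SAA).** *Let $\gamma<1$. Put $K=\min\{2\mathsf H,\Gamma\}$ if the MDP is weakly communicating, and $K=\Gamma$ otherwise. With probability at least $1-\delta$,*
$$(1-\gamma)\|\widehat V-V_\gamma^\star\|_\infty\le48\sqrt{KL/N}$$
*and*
$$\operatorname{err}_\gamma(\widehat\pi_\gamma)\le C\sqrt{\frac{KL}N}+CL\log N\left(\frac{\Gamma K}{N}+\frac{\Gamma^2\sqrt{KL}}{N^{3/2}}\right).$$

*Proof highlights.* We bracket $\widehat V$ between two functions that do not depend on the data. Constructing them at time scale $K$, rather than $\Gamma$, makes the first bound independent of the horizon. The policy error contains one further term, $(\widehat{\mathbb E}-\mathbb E)(\widehat V-V_\gamma^\star)\circ f$. This is the generalization error of a stable algorithm, because one sample moves $\widehat V$ by about $\Gamma\|\widehat V\|_{\rm span}/N$. ∎

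All three terms are necessary.

**Theorem 2 (Lower Bound for SAA).** *Let $2\le\mathsf H\le\Gamma<\infty$, and fix $N$ and a tie-breaking rule. There is a communicating instance with $\|h^\star\|_{\rm span}\le\mathsf H$, $S\le CN^3$ and $A\le16$ on which, with probability at least $1/20$,*
$$\operatorname{err}_\gamma(\widehat\pi_\gamma)\ge c\min\left\{1,\ \sqrt{\frac{\mathsf H}N}+\frac{\Gamma\mathsf H}N+\frac{\Gamma^2\sqrt{\mathsf H}}{N^{3/2}}\right\}.$$

Solving for $N$ gives the rate in the abstract. SAA is optimal up to logarithms when $\Gamma\le1/\varepsilon$. Its cost is linear in $\Gamma$ for $1/\varepsilon\le\Gamma\le\mathsf H^2/\varepsilon$, and grows as $\Gamma^{4/3}$ beyond that. Taking $\mathsf H=\Gamma$ gives the rate $\widetilde\Theta(\Gamma/\varepsilon^2+\Gamma^2/\varepsilon)$ for unrestricted discounted problems.

*Proof highlights.* The state stores a noise value, and the controller earns a bonus if that value recurs. It can also pay a fee to store a new value. In the empirical model only sampled values recur, so the fee is worth paying whenever the stored value is unseen. In the true model almost every value is unseen, so the policy pays almost all the time. The bonus is really worth $O(\mathsf H)$, and sampling error inflates it by a further $\Gamma\sqrt{\mathsf H/N}$. These two parts produce the second and third terms. ∎

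The use of unseen sample points is reminiscent of lower bounds for empirical risk minimization in stochastic convex optimization [7].

A natural remedy is to plan with a shorter horizon. In a weakly communicating MDP, taking $\Gamma=\sqrt N$ in Theorem 1 gives $\operatorname{err}_1(\widehat\pi_\gamma)=\widetilde O(\mathsf H/\sqrt N)$; see Appendix A.2. No other choice does better.

**Theorem 3 (Lower Bound for SAA with Any Discount).** *Let $2\le\mathsf H\le N$. There is a communicating instance with $\|h^\star\|_{\rm span}\le\mathsf H$, $S\le CN^4$ and $A=4$ on which, with probability at least $1/20$,*
$$\operatorname{err}_1(\widehat\pi_\gamma)\ge c\min\{1,\mathsf H/\sqrt N\}\qquad\text{simultaneously for all }\gamma\in[0,1).$$

## 4 Main results for optimal learning in general MDPs

The error of the SAA value is small, but it can fluctuate a great deal from one state to the next. Our algorithm smooths it by solving a problem with a shorter horizon, and then uses the smoothed estimate as a control variate. The shorter-horizon problem is the surrogate MDP of Efroni et al. [6], and the control variate step is the recentering of [13, 16].

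Set
$$R=\lceil\log_2N\rceil,\qquad n=\Big\lfloor\frac N{4R^4}\Big\rfloor,\qquad \tau=\sqrt{L/n},\qquad k_{\max}=\frac{t_0^2\,n}{LR^2},$$
where $t_0$ is a small absolute constant. The value $t_0=10^{-24}$ suffices; we have not tried to optimize it. Every call to $\mathrm{SAA}$ or $\widehat{\mathbb E}$ below uses a fresh batch of $n$ samples.

**Algorithm 2: Recursive smoothing.**

$\mathrm{Round}(z,k)$:

1. Set $\ell=\max\{1,\tau k^{3/2}\}$ and $U=\mathrm{SAA}(z,k)$.
2. Set $W=\mathrm{Smooth}\big(z+(\gamma_k-\gamma_\ell)U\circ f,\ \ell\big)$.
3. Set $\widehat Q=\widehat{\mathbb E}[z+\gamma_kW\circ f]$ and $z'=\widehat Q-\gamma_kW\circ f$.
4. Return $(W,\widehat Q,z')$.

$\mathrm{Smooth}(z,k)$: If $k=1$, return $\mathrm{SAA}(z,1)$. Otherwise run $\mathrm{Round}(z,k)$ three times, replacing $z$ by $z'$ after each run, and return the last $W$.

**Algorithm 3: Recursive SAA.** The input is $\gamma\in[0,1]$.

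1. If $k_{\max}<1$, return any policy. Otherwise set $k=\min\{\Gamma,k_{\max}\}$ and $z=r$.
2. Run $\mathrm{Round}(z,k)$ a total of $R$ times, replacing $z$ by $z'$ after each run.
3. Return a deterministic policy $\widehat\pi$ that is greedy for the last $\widehat Q$.

The algorithm solves $O(\log^4N)$ empirical discounted MDPs, each of which is a linear program of polynomial size.

**Theorem 4 (Sample Complexity of General MDPs).** *For every MDP and every $\gamma\in[0,1]$, Algorithm 3 uses at most $N$ samples, and with probability at least $1-\delta$,*
$$\operatorname{err}_\gamma(\widehat\pi)\le C\sqrt{\frac{\min\{\Lambda,\Gamma\}\,\log(SAN/\delta)\,\log^6N}{N}}.$$

*Proof highlights.* Put $t=\tau\sqrt k$. Smoothing at horizon $\ell$ and then recentering reduces the effective noise by a factor $O(\sqrt t)$. Two rounds reduce it by $O(t)$, which outweighs the factor $t^{-1/2}$ lost in converting smoothness at horizon $\ell$ to smoothness at horizon $k$. The recursive call replaces $t$ by $t^{3/2}$, so the depth is $O(\log\log N)$. ∎

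A generative model is the special case in which $\xi$ lists an independent next state for each pair. Sharing also arises in that setting. In the product of an MDP with a reward automaton, all automaton states reuse the same transitions, and absorbing automaton states can make the product multichain. Theorem 4 applies to such products. Apart from its effect on $\Lambda$, the size of the automaton enters only through a logarithm.

**Theorem 5 (Minimax Lower Bound).** *Let $2\le\mathsf H\le\Gamma\le\infty$ and $A\ge16$. For every algorithm there is a communicating instance with two states, $A$ actions, $\mathsf B=0$ and $\|h^\star\|_{\rm span}\le\mathsf H$ on which, with probability at least $1/2$, the output satisfies*
$$\operatorname{err}_\gamma(\widehat\pi)\ge c\min\big\{1,\sqrt{\mathsf H\log A/N}\big\}.$$

This is a standard argument, included for completeness; compare [20]. For the average reward, [19, Theorem 4] gives the lower bound $\Omega(\mathsf B\log(SA)/\varepsilon^2)$ already for independent noise. Thus Theorem 4 has the right dependence on $\mathsf B+\mathsf H$, $\varepsilon$ and $\log(SA)$, up to powers of $\log N$.

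## 5 Conclusion

The number of noise samples needed to learn a good policy does not grow with the horizon. SAA achieves this for the optimal value, but its policy can require order $\Gamma^{4/3}$ samples.

There are two limitations. Our upper bounds concern finite models, and the constants in Algorithm 3 are impractically large. The hard instances also use a number of states polynomial in $N$, so SAA may behave better on low-dimensional convex problems.

## A Proofs for sample average approximation

We first introduce notation used in both appendices.

**Gaps.** For a problem $(z,k)$ with optimal value function $V$, define
$$Y=z+\gamma_kV\circ f,\qquad g=V-\mathbb EY\ge0.$$
Every state has an action with $g=0$.

**Flows.** A *flow* $\mu=(\nu,\pi)$ consists of a distribution $\nu$ on $\mathcal S$ and a deterministic policy $\pi$. Write
$$\mu e=\sum_s\nu(s)e(s,\pi(s)),\qquad b=\tfrac12\|\nu P_\pi-\nu\|_1,\qquad X_k=b+\tfrac1k.$$
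Both $b$ and $X_k$ depend on $\mu$. Inequalities involving $\mu$ are asserted for all flows unless we say otherwise. For $u\in\mathbb R^{\mathcal S}$,
$$|\mu(u-Pu)|\le b\|u\|_{\rm span}.\tag{1}$$

The *occupancy flow* of $\pi$ from $s$ at horizon $k$ has $\nu=\frac1k\sum_{j\ge0}\gamma_k^je_s^\top P_\pi^j$. Since $\nu=\frac1ke_s^\top+\gamma_k\nu P_\pi$, this flow satisfies $b\le1/k$ and $X_k\le2/k$. The discounted value of a reward $e(s,a)$ under $\pi$ from $s$ is $k\,\mu e$. In particular, $V(s)-V^\pi(s)=k\,\mu g$.

**Widths.** For a batch of size $n$, put $\tau=\sqrt{L/n}$. For bounded $Z(s,a,\xi)$, define the function of $(s,a)$
$$w(Z)=\tau\sqrt{\operatorname{Var}Z}+\tau^2(\operatorname{ess\,sup}Z-\operatorname{ess\,inf}Z).$$
At each pair this is a seminorm in $Z$, and it vanishes when $Z$ does not depend on $\xi$. If $Z$ is fixed before the batch is drawn, Bernstein's inequality and a union bound over pairs give
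$$|\widehat{\mathbb E}Z-\mathbb EZ|\le w(Z)\tag{2}$$
with probability at least $1-2SAe^{-L/2}=1-\delta/(4N)$.

### A.1 Technical lemmas

We use the following known facts.

**Lemma 6.** *Let $\pi$ be a deterministic stationary policy and let $\gamma<1$.*

1. *$\|V_\gamma^\star-\Gamma\rho^\star\|_\infty\le\Lambda$ ([18, Lemma 2] and [19, Lemma 22]).*
2. *$P\rho^\star\le\rho^\star$, and $\rho^\star$ is constant on every recurrent class of $\pi$ ([19, Section 2 and Lemma 17]). In a weakly communicating MDP, $\rho^\star$ is constant.*
3. *If $\Gamma\ge\mathsf B+\mathsf H$, then $\operatorname{err}_1(\pi)\le3(\mathsf B+\mathsf H)/\Gamma+2\operatorname{err}_\gamma(\pi)$ ([19, Theorem 6]).*

**Lemma 7 (Uniform stability [3]).** *Suppose a sample $D$ of $N$ i.i.d. points determines a function $\phi_D$ with values in $[0,M]$. Suppose also that replacing one point changes $\phi_D$ by at most $\beta$ in the supremum norm. Then with probability at least $1-\delta'$,*
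$$|\widehat{\mathbb E}\phi_D-\mathbb E\phi_D|\le C\Big(\beta\log N\log\tfrac e{\delta'}+M\sqrt{\tfrac1N\log\tfrac e{\delta'}}\Big),$$
*where $\mathbb E$ integrates over a fresh point.*

The next two lemmas are our version of the span-based variance bound of [19].

**Lemma 8.** *Let $\|u\|_{\rm span}\le\kappa$, and let $d\ge0$ be a function of $(s,a)$. If $u-Pu\le d$, or if $Pu-u\le d$, then*
$$\mu\mathbb V[u]\le\kappa^2b+2\kappa\,\mu d.$$

*Proof.* Replacing $u$ by $-u$ if needed, assume $u-Pu\le d$. Shift $u$ into $[0,\kappa]$. Then
$$\mathbb V[u]=\big(P(u^2)-u^2\big)+(u-Pu)(u+Pu)\le P(u^2)-u^2+2\kappa d.$$
Apply (1) to $u^2$. ∎

In the problem $(r,k)$ we have $V\ge0$, and therefore
$$V-PV=g+\mathbb Er-PV/k\le g+1.\tag{3}$$

**Lemma 9.** *Let $g$ be the gap function of $(r,k)$. Suppose $u-Pu\le g+1$ and $\|u\|_{\rm span}\le K$, where $K\ge1$ and $\tau^2K\le1$. Then*
$$\mu w(r+\gamma_ku\circ f)\le\tau\sqrt K\,(4KX_K+2\mu g).$$

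*Proof.* Put $D=KX_K+\mu g$, and note that $KX_K=Kb+1\ge1$. Lemma 8 gives $\mu\mathbb V[u]\le2KD$. By Jensen's inequality and $D\ge1$, we get $\mu\sqrt{\mathbb V[u]}\le\sqrt{2K}\,D$. The other contributions to the width are at most $\tau^2K+\tau/2+\tau^2\le\frac52\tau\sqrt K$. Finally, $\sqrt2+\frac52\le4$. ∎

We now bound the error of the SAA value. As in [2], concentration is applied only to functions that do not depend on the batch.

**Lemma 10.** *Let $(z,k)$ be a problem, let $\alpha>0$, and let $1\le\ell\le k$ satisfy $\tau^2\ell\le\frac12$. Suppose that*
$$\mu w(Y)\le\alpha X_\ell+\tfrac12\mu g.$$
*Then with probability at least $1-\delta/(2N)$, inequality (2) holds for $Y$ and*
$$\|\mathrm{SAA}(z,k)-V\|_\infty\le12\alpha k/\ell.$$

*Proof.* Write $w=w(Y)$ and $\kappa=4\alpha$. Let $\varphi$ be the optimal value function for the kernel $P$, the reward $2w-g$ and the discount $\gamma_\ell$. A policy with $g=0$ shows that $\varphi\ge0$. The hypothesis, applied to occupancy flows at horizon $\ell$, shows that $\varphi\le\kappa$. The Bellman equation for $\varphi$ then gives
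$$P\varphi-\varphi\le g-2w+\kappa/\ell.$$

Let $F(x)=x-x^2/(4\kappa)$ and $\psi=F(\varphi)\in[0,\kappa]$. On $[0,\kappa]$, the function $F$ is concave and $F'\in[\frac12,1]$. We have
$$P\psi=F(P\varphi)-\frac{\mathbb V[\varphi]}{4\kappa},\qquad w(\psi\circ f)\le\tau\sqrt{\mathbb V[\varphi]}+\tau^2\kappa\le\frac{\mathbb V[\varphi]}{4\kappa}+2\tau^2\kappa.$$
Assume (2) for $Y$ and for $\psi\circ f$. Using $2\tau^2\le1/\ell$ and then concavity,
$$\widehat{\mathbb E}[\psi\circ f]\le F(P\varphi)+\frac\kappa\ell\le\psi+F'(\varphi)(P\varphi-\varphi)+\frac\kappa\ell\le\psi+g-w+\frac{2\kappa}\ell.$$
Since $\psi\ge0$, the same bound holds for $\gamma_k\widehat{\mathbb E}[\psi\circ f]$.

Let $\widehat T$ be the empirical Bellman operator, and recall that $|\widehat{\mathbb E}Y-(V-g)|\le w$. Considering all actions gives
$$\widehat T(V+\psi)\le V+\psi+2\kappa/\ell.$$
Considering an action with $g=0$ gives
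$$\widehat T(V-\psi)\ge V-\psi-2\kappa/\ell.$$
Iterating these inequalities yields $|\widehat V-V|\le\psi+2\kappa k/\ell\le3\kappa k/\ell$. ∎

### A.2 Proof of Theorem 1

Here $n=N$ and the problem is $(r,\Gamma)$. By Lemma 6, $\|V\|_{\rm span}\le K$. Both claims are trivial if $\tau\sqrt K>\frac14$, so assume otherwise. By (3) and Lemma 9,
$$\mu w(Y)\le4\tau K^{3/2}X_K+\tfrac12\mu g.\tag{4}$$
Put $u=\widehat V-V$ and $\kappa=48\tau\sqrt K\,\Gamma$. Lemma 10 with $\ell=K$ gives $\|u\|_\infty\le\kappa$, which is the first claim.

**Reduction to a generalization error.** At the pairs $(s,\widehat\pi_\gamma(s))$ we have $V+u=\widehat{\mathbb E}[Y+\gamma u\circ f]$. Hence, at these pairs,
$$g=(\widehat{\mathbb E}-\mathbb E)Y+\gamma(\widehat{\mathbb E}-\mathbb E)[u\circ f]+(\gamma Pu-u).$$
Let $\mu$ be the occupancy flow of $\widehat\pi_\gamma$ from $s$ at horizon $\Gamma$. Then $\mu g$ is the normalized error at $s$. Moreover $X_K\le2/K$ and $\mu(\gamma Pu-u)=-u(s)/\Gamma$. Using (2) and (4) and rearranging,
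$$\mu g\le112\,\tau\sqrt K+2\big\|(\widehat{\mathbb E}-\mathbb E)[u\circ f]\big\|_\infty.\tag{5}$$

**Stability.** For an arbitrary dataset, let $\widetilde u$ be the fixed point in $[-\kappa,\kappa]^{\mathcal S}$ of the $\gamma$-contraction
$$v\mapsto\operatorname{clip}_{[-\kappa,\kappa]}\Big(\max_a\widehat{\mathbb E}[Y+\gamma v\circ f]-V\Big).$$
If $\|u\|_\infty\le\kappa$, then $u$ is a fixed point, so $\widetilde u=u$.

Replacing one sample changes this map by at most $(1+K+2\kappa)/N$. It therefore changes $\widetilde u$ by at most $\beta=2\Gamma(K+\kappa)/N$. For each pair $(s,a)$, apply Lemma 7 to $\xi\mapsto\widetilde u(f(s,a,\xi))+\kappa$ with $\delta'=\delta/(2SA)$. With probability at least $1-\delta/2$,
$$\big\|(\widehat{\mathbb E}-\mathbb E)[\widetilde u\circ f]\big\|_\infty\le C(\beta L\log N+\kappa\tau).$$
Since $\kappa\tau=48\Gamma\sqrt KL/N\le24\beta L$, substituting into (5) proves the second claim. ∎

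For the tuned rate stated before Theorem 3, note that $\rho^\pi\ge\min_sJ^\pi_\gamma(s)$. In a weakly communicating MDP, Lemma 6 then gives $\operatorname{err}_1(\pi)\le\operatorname{err}_\gamma(\pi)+\mathsf H/\Gamma$. At $\Gamma=\sqrt N$, every term is $\widetilde O(\mathsf H/\sqrt N)$.

### A.3 Proofs of Theorems 2 and 3

Fix $2\le\mathsf H\le N$ and $\Gamma_0\ge\mathsf H$. Define
$$\beta=\frac{\min\{1,\Gamma_0/N\}\big(\mathsf H+\Gamma_0\sqrt{\mathsf H/N}\big)}{2424},\qquad\eta=\min\Big\{\frac12,\frac\beta4\Big\},\qquad M=\Big\lceil\frac{400N^2}\eta\Big\rceil.$$
Since $\eta\ge c/N$, we have $M\le CN^3$.

The instance $\mathcal M_1$ has $M$ states $1,\dots,M$, called *sites*, and two further states $+$ and $-$. The noise is $\xi=(y,\sigma,\omega)$, with independent components:

- $y$ is uniform on the sites.
- $\sigma$ equals $+$ or $-$ with probability $\frac1{2\mathsf H}$ each, and equals $0$ otherwise.
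- $\omega$ is Bernoulli with mean $p_0=\frac1{100N}$.

If $\omega=1$, the next state is $y$, whatever the state and action. The rewards and the remaining transitions are as follows.

| State and action | Reward | Next state when $\omega=0$ |
|---|---|---|
| site $x$, *wait* | $1/2$ | $+$ if $y=x$, otherwise $x$ |
| site $x$, *redraw* | $1/2-\eta$ | $y$ |
| $+$, either action | $1$ | $\sigma$ if $\sigma\ne0$, otherwise $+$ |
| $-$, either action | $0$ | $\sigma$ if $\sigma\ne0$, otherwise $-$ |

Call a site *unseen* if it is not the $y$-component of any sample.

**Lemma 11.** *The instance $\mathcal M_1$ has the following properties.*

1. *It is communicating, $\|h^\star\|_{\rm span}\le\mathsf H$, and $J_\gamma^\star\ge\frac12$ at every site for all $\gamma\in[0,1]$.*
2. *With probability at least $1/20$, for every finite $\Gamma\ge\Gamma_0$, redraw is the only empirically optimal action at every unseen site.*
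3. *Consider any policy, possibly history-dependent, that redraws at all unseen sites. Started at an unseen site, its expected reward is at most $\frac12-\frac\eta2$ at every time.*

*Proof.* Subtract $\frac12$ from all rewards.

*Part 1.* Always waiting gives an irreducible chain. Fix $\gamma<1$. Let $v_0$ be the value of this policy at a site, let $v_\pm$ be its values at $\pm$, and put $\bar v=(v_++v_-)/2$. With $q=(1-p_0)/M$, the Bellman equations give
$$v_+-v_-=\frac1{1-\gamma(1-p_0)(1-1/\mathsf H)}\in(0,\mathsf H],$$
$$\bar v=\gamma\big(p_0v_0+(1-p_0)\bar v\big),\qquad v_0=\gamma\big(qv_++(1-q)v_0\big).$$
Thus $\bar v=\lambda_1v_0$ and $v_0=\lambda_2v_+$ for some $\lambda_1,\lambda_2\in[0,1)$. Since $v_+>\bar v$, we obtain $v_+>0$, and hence $v_0\ge0$ and $v_-\le\bar v\le v_0\le v_+$.

Redrawing has action value $-\eta+\gamma v_0<v_0$. So always waiting is optimal for every $\gamma<1$, and its value function has span at most $\mathsf H$. Letting $\gamma\to1$ gives the claims for $h^\star$ and $\rho^\star$.

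*Part 2.* Let $\widehat p_\pm$ be the empirical frequencies of $\sigma=\pm$. The variable $Z=N(\widehat p_+-\widehat p_-)$ is symmetric. It satisfies $\mathbb EZ^2=N/\mathsf H\ge1$ and $\mathbb EZ^4\le4(N/\mathsf H)^2$. By the Paley–Zygmund inequality,
$$\widehat p_+-\widehat p_-\ge\frac1{2\sqrt{N\mathsf H}}$$
with probability at least $9/128$. The events "$\widehat p_++\widehat p_-\le100/\mathsf H$" and "no sample has $\omega=1$" each have probability at least $0.99$. All three events hold together with probability at least $1/20$.

On this intersection, $\{+,-\}$ is closed in the empirical model. Solving the two-state chain, and using $\gamma\ge\frac12$ and $1-\gamma\le1/\mathsf H$,
$$\widehat V(+)=\frac{1+\gamma\Gamma(\widehat p_+-\widehat p_-)}{2\big(1-\gamma+\gamma(\widehat p_++\widehat p_-)\big)}\ge\frac{\mathsf H+\Gamma\sqrt{\mathsf H/N}}{808}.$$
At a seen site $x$, waiting leads to $+$ with empirical probability at least $1/N$. Therefore
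$$\widehat V(x)\ge\frac{\gamma/N}{1-\gamma+\gamma/N}\,\widehat V(+)\ge\frac{\min\{1,\Gamma/N\}}3\,\widehat V(+)\ge\beta.$$
In the empirical model, redrawing always leads to a seen site. Hence every site has $\widehat V\ge-\eta+\beta/2>0$. At an unseen site $x$, waiting has empirical action value $\gamma\widehat V(x)<\widehat V(x)$, so it is not optimal.

*Part 3.* Let $x_j$ be the probability that the state at time $j$ is not an unseen site. A redraw reaches a seen site with probability at most $N/M$. From any state, the next state is an unseen site with probability at least $p_0(1-N/M)\ge p_0/2$. Thus $x_0=0$ and
$$x_{j+1}\le(1-p_0/2)x_j+N/M.$$
It follows that $x_j\le200N^2/M\le\eta/2$. The expected centered reward is at most $-\eta(1-x_j)+x_j/2\le-\eta+x_j\le-\eta/2$. ∎

**Proof of Theorem 2.** If $N<\mathsf H$, or if $\sqrt{\mathsf H/N}$ is at least the sum of the other two terms, apply Theorem 5 with $A=16$. Otherwise apply Lemma 11 with $\Gamma_0=\Gamma$. With probability at least $1/20$,
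$$\operatorname{err}_\gamma(\widehat\pi_\gamma)\ge\frac\eta2\ge c\min\Big\{1,\frac{\Gamma\mathsf H}N+\frac{\Gamma^2\sqrt{\mathsf H}}{N^{3/2}}\Big\}.\qquad∎$$

**Proof of Theorem 3.** Put $\Gamma_0=\max\{\mathsf H,\sqrt N\}$, $m=\lfloor\mathsf H\rfloor$ and $\eta'=\big(1-(1-1/\Gamma_0)^m\big)/16$. Both $\eta$ and $\eta'$ are at least $c\min\{1,\mathsf H/\sqrt N\}$.

Let $\mathcal M_2$ be a deterministic MDP on a cycle of $2m$ states. At one base state, the controller may *rest*, which stays in place with reward $\frac12$. It may instead *tour* the cycle, which pays $1-4\eta'$ for $m$ steps and then $0$ for $m$ steps.

Resting is gain-optimal, and its bias lies in $[-m/2,0]$. Always touring has gain $\frac12-2\eta'$, and its normalized discounted value at the base state is $(1-4\eta')/(1+\gamma^m)$. This exceeds $\frac12$ whenever $\Gamma\le\Gamma_0$. For those horizons, touring is therefore the only optimal action at the base state.

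Now run $\mathcal M_1$ and $\mathcal M_2$ in parallel, with pairs of states, pairs of actions, and the average of the two rewards. The product is communicating, because both factors are and every state of $\mathcal M_1$ has a self-loop of positive probability. Its true and empirical optimal action values are averages of those of the factors. In particular, its bias span is at most $\mathsf H$, and an empirically optimal action is optimal in each factor.

Work on the event in Lemma 11(2). If $\Gamma\ge\Gamma_0$, the first factor loses at least $\eta/2$ in average reward from an unseen site. If $\Gamma\le\Gamma_0$, the second factor loses $2\eta'$. Neither factor can exceed its own optimal gain. Hence $\operatorname{err}_1(\widehat\pi_\gamma)\ge\min\{\eta/4,\eta'\}$ for every $\gamma<1$. ∎

## B Proofs for general MDPs

In this appendix, $n$ and $\tau$ are as in Section 4. We use two definitions.

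- A problem $(z,k)$ is *$(\alpha,\theta)$-regular* if $\mu w(Y)\le\alpha X_k+\theta\,\mu g$ for all flows.
- A function $u\in\mathbb R^{\mathcal S}$ is *$(\kappa,k,g)$-smooth* if $\|u\|_\infty\le\kappa$ and $\mu\mathbb V[u]\le\kappa(\kappa X_k+\mu g)$ for all flows.

For fixed $k$ and $g$, the sum of a $\kappa_1$-smooth and a $\kappa_2$-smooth function is $2(\kappa_1+\kappa_2)$-smooth. If $u$ is $(\kappa,k,g)$-smooth and $\tau\sqrt k\le\frac12$, then
$$\mu w(u\circ f)\le2\tau\sqrt k\,(\kappa X_k+\mu g).\tag{6}$$
Indeed, put $D=\kappa X_k+\mu g$. Then $\kappa\le kD$, and the left side of (6) is at most $\tau\sqrt{\kappa D}+2\tau^2\kappa$.

### B.1 Technical lemmas

We first show that the original problem is regular. The treatment of transient states adapts [19, Lemma 26].

**Lemma 12.** *Let $\tau\sqrt k\le\frac12$ and $\Lambda_k=\min\{\Lambda,k\}$. Then $(r,k)$ is $\big(14\tau\sqrt{\Lambda_k}\,k,\ 3\tau\sqrt k\big)$-regular.*

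*Proof.* If $k\le\Lambda$ or the MDP is weakly communicating, put $u=V$. Otherwise put $u=V-k\rho^\star$. In either case, Lemma 6 and (3) give $\|u\|_{\rm span}\le2\Lambda_k$ and $u-Pu\le g+1$. Apply Lemma 9 with $K=2\Lambda_k$, noting that $KX_K\le2kX_k$:
$$\mu w(r+\gamma_ku\circ f)\le\tau\sqrt{\Lambda_k}\,(12kX_k+3\mu g).$$

It remains to bound $k\,\mu w(\rho^\star\circ f)$ in the second case, where $\mathsf B\le\Lambda_k$. Fix a flow $(\nu,\pi)$, and let $\mathcal T$ be the set of states that are transient under $\pi$. The expected time $T(s)$ to leave $\mathcal T$ lies in $[0,\mathsf B]$ and satisfies $T-P_\pi T=\mathbf 1_{\mathcal T}$. By (1), $\nu(\mathcal T)\le\mathsf Bb$.

Lemma 8 with $d=0$ gives $\mu\mathbb V[\rho^\star]\le b$. For $s\notin\mathcal T$, the variable $\rho^\star(f(s,\pi(s),\xi))$ is almost surely constant, by Lemma 6(2). By Cauchy–Schwarz,
$$\mu w(\rho^\star\circ f)\le\tau\sqrt{\nu(\mathcal T)\,b}+\tau^2\nu(\mathcal T)\le2\tau\sqrt{\mathsf B}\,b.$$
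Adding the two bounds proves the lemma. ∎

The next lemma shows that a small change of reward causes a smooth change of value.

**Lemma 13.** *Let $(z,k)$ and $(z',k)$ have value functions $V,V'$ and gaps $g,g'$. Suppose $e=\mathbb Ez'-\mathbb Ez$ satisfies $\mu|e|\le\beta X_k+\frac12\mu g$. Then $V'-V$ is $(12\beta,k,g)$-smooth, and*
$$|\mu g'-\mu g|\le\mu|e|+4\beta X_k.$$

*Proof.* The function $v=V'-V$ satisfies $v=\max_a[e-g+\gamma_kPv]$. It is therefore the optimal value function for the reward $e-g$. Every occupancy flow has $k\,\mu(e-g)\le2\beta$. The occupancy flows of a policy with $g=0$ have $k\,\mu(e-g)\ge-2\beta$. Hence $\|v\|_\infty\le2\beta$.

We have $g'=g-e+v-\gamma_kPv$. Together with (1), this gives the second claim. Since $g'\ge0$, it also gives $Pv-v\le g+|e|+2\beta/k$. Lemma 8 now yields
$$\mu\mathbb V[v]\le16\beta^2b+8\beta\big(\tfrac32\mu g+\beta X_k+2\beta/k\big)=24\beta^2X_k+12\beta\,\mu g.\qquad∎$$

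From here on we work on the event that every use of Lemma 10 or of (2) succeeds. There is one such use per batch, and the functions involved are determined by earlier batches. We check below that there are at most $N$ batches. Conditioning on the past and taking a union bound shows that this event has probability at least $1-\delta$.

**Lemma 14.** *Let $t=\tau\sqrt k\le t_0$ and $q=10^4\sqrt t$. Suppose $(z,k)$ is $(\alpha,\theta)$-regular with $\theta\le\frac14-\sqrt t$. Let $(W,\widehat Q,z')=\mathrm{Round}(z,k)$, and let $V',g',Y'$ belong to $(z',k)$. Then:*

1. *$W-V$ is $(4000\alpha,\ell,g)$-smooth.*
2. *$V'-V$ is $(24\alpha,k,g)$-smooth, and $|\mu g'-\mu g|\le10\alpha X_k+(\theta+2t)\mu g$.*
3. *$(z',k)$ is $(q\alpha,8t)$-regular.*
4. *$\mathrm{Smooth}(z,k)-V$ is $(100\alpha,k,g)$-smooth. When $k=1$, this requires only $\theta\le\frac14$.*

*Proof.* When $k=1$, part 4 follows from Lemma 10, because $X_1\ge1$. We now induct on the depth of the recursion. We show that part 4 at horizon $\ell$ implies parts 1–3 at horizon $k$, and that these imply part 4 at horizon $k>1$.

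Since $\ell=\max\{1,tk\}\le k$, we have
$$\tau\sqrt\ell\le t,\qquad X_k\le X_\ell\le\frac k\ell X_k\le\frac{X_k}t,\qquad\tau\sqrt\ell\,X_\ell\le\sqrt t\,X_k.\tag{7}$$

*Part 1.* Lemma 10, applied at scale $k$, gives $\|U-V\|_\infty\le12\alpha$. Put $\lambda=\gamma_k-\gamma_\ell\in[0,1/\ell]$. Let $\widetilde V,\widetilde g,\widetilde Y$ belong to the problem $(z+\lambda U\circ f,\ell)$ that is passed to $\mathrm{Smooth}$.

The problem $(z+\lambda V\circ f,\ell)$ has value function $V$ and gaps $g$. The mean rewards of these two problems differ by at most $12\alpha/\ell$. By Lemma 13 with $\beta=12\alpha$, the function $\widetilde V-V$ is $(144\alpha,\ell,g)$-smooth and
$$|\mu\widetilde g-\mu g|\le60\alpha X_\ell.\tag{8}$$
Next,
$$\widetilde Y=Y+\lambda(U-V)\circ f+\gamma_\ell(\widetilde V-V)\circ f.$$
The function $\lambda(U-V)$ is bounded by $12\alpha/\ell$, so it is $(12\alpha,\ell,g)$-smooth. By (6), (7) and (8),
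$$\mu w(\widetilde Y)\le(1+312t)\alpha X_\ell+(\theta+4t)\mu g\le17\alpha X_\ell+(\theta+4t)\mu\widetilde g.$$
Here $\theta+4t\le\frac14-t^{3/4}$, and $\tau\sqrt\ell=t^{3/2}$ whenever $\ell>1$. So part 4 applies at horizon $\ell$, and $W-\widetilde V$ is $(1700\alpha,\ell,\widetilde g)$-smooth. By (8), it is $(1760\alpha,\ell,g)$-smooth. Adding $\widetilde V-V$ proves part 1.

*Part 2.* By part 1, (6) and (7),
$$\mu w\big((W-V)\circ f\big)\le8000\sqrt t\,\alpha X_k+2t\,\mu g.\tag{9}$$
The change in mean reward is
$$e=\mathbb Ez'-\mathbb Ez=(\widehat{\mathbb E}-\mathbb E)\big[Y+\gamma_k(W-V)\circ f\big].$$
By (2), regularity and (9), we have $\mu|e|\le2\alpha X_k+(\theta+2t)\mu g$. Apply Lemma 13 with $\beta=2\alpha$.

*Part 3.* We have $Y'=\widehat Q+\gamma_k(V'-W)\circ f$, and $\widehat Q$ has zero width. Part 2 implies $\mu g\le2\mu g'+20\alpha X_k$. Write $V'-W=(V'-V)-(W-V)$, and use (6) and (9):
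$$\mu w(Y')\le(8000\sqrt t+48t)\alpha X_k+4t\,\mu g\le q\alpha X_k+8t\,\mu g'.$$

*Part 4.* Let $V_j,g_j$ belong to the problem given to round $j\in\{0,1,2\}$, so that $V_0=V$ and $g_0=g$. Since $8t\le\frac14-\sqrt t$, parts 1–3 apply to round $j$ with $q^j\alpha$ in place of $\alpha$. The output $W$ satisfies
$$W-V=(W-V_2)+(V_2-V_1)+(V_1-V_0).$$

By part 1 and (7), the first term is $(4000q^2\alpha/\sqrt t,\,k,\,g_2)$-smooth. Since $4000q^2/\sqrt t=4\cdot10^{11}\sqrt t\le1$, it is $(\alpha,k,g_2)$-smooth. By part 2, the second term is $(\alpha,k,g_1)$-smooth and the third is $(24\alpha,k,g)$-smooth. Part 2 also gives
$$\mu g_1\le\tfrac32\mu g+10\alpha X_k,\qquad\mu g_2\le\tfrac94\mu g+25\alpha X_k.$$
Therefore $\|W-V\|_\infty\le26\alpha$, and
$$\mu\mathbb V[W-V]\le3\big(613\alpha^2X_k+28\alpha\,\mu g\big)\le100\alpha(100\alpha X_k+\mu g).\qquad∎$$

### B.2 Proof of Theorem 4

The claimed bound exceeds one if $k_{\max}<\min\{\Lambda,\Gamma\}$, provided $C$ is large enough. So assume $k_{\max}\ge\min\{\Lambda,\Gamma\}\ge1$. Then $n\ge N/(8R^4)$, $k\le N$, and $t=\tau\sqrt k\le t_0/R$.

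**Number of samples.** Suppose $k>1$, and number the recursion levels with horizon greater than one as $0,\dots,d$. At level $d$, the parameter is $t^{(3/2)^d}$, and it is at least $\tau\ge N^{-1/2}$. Hence $(3/2)^d\le R$ and $3^d\le R^3$.

Let $m_j$ be the number of batches used by $\mathrm{Smooth}$ at level $j$. Then $m_{d+1}=1$ and $m_j=3(2+m_{j+1})$, so $m_0+3=4\cdot3^{d+1}$. A top-level round therefore uses $m_0/3\le4R^3$ batches. If $k=1$, it uses three. In total there are at most $4R^4$ batches, and thus at most $N$ samples.

**Error at horizon $k$.** Let $V_j,g_j,Y_j$ belong to the problem obtained after $j$ rounds, and put $\alpha=14\tau\sqrt{\Lambda_k}\,k$. By Lemmas 12 and 14, this problem is $(q^j\alpha,8t)$-regular, where $q\le\frac12$.

For the last $W$ and $\widehat Q$, we have
$$\mathbb EY_R=\widehat Q+\gamma_kP(V_R-W),\qquad\|V_R-W\|_\infty\le4024\,q^{R-1}\alpha.$$
Since $\widehat\pi$ is greedy for $\widehat Q$ and $2^R\ge k$, it follows that $g_R(s,\widehat\pi(s))\le C\alpha/k$ for every $s$.

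Lemma 14(2) gives
$$(1-10t)\,\mu g_j\le\mu g_{j+1}+10q^j\alpha X_k,$$
and $(1-10t)^{-R}\le2$. For any occupancy flow of $\widehat\pi$ at horizon $k$, we conclude that
$$\mu g_0\le2(\mu g_R+20\alpha X_k)\le C\alpha/k.$$
Hence
$$\varepsilon_k:=\operatorname{err}_{\gamma_k}(\widehat\pi)\le C\tau\sqrt{\Lambda_k}\le C\sqrt{\Lambda_kLR^4/N}.$$
This proves the theorem when $k=\Gamma$.

**Longer horizons.** Otherwise $\Lambda\le k=k_{\max}<\Gamma$. We have $J_\gamma^{\widehat\pi}=GJ_{\gamma_k}^{\widehat\pi}$, where for $\gamma<1$,
$$G=\frac{1-\gamma}{1-\gamma_k}\Big(I+(\gamma-\gamma_k)P_{\widehat\pi}(I-\gamma P_{\widehat\pi})^{-1}\Big)$$
is a convex combination of powers of $P_{\widehat\pi}$. For $\gamma=1$, $G$ is the Cesàro limit of these powers. In both cases $G$ is stochastic and $G\rho^{\widehat\pi}=\rho^{\widehat\pi}$. By Lemma 6(1),
$$J_\gamma^{\widehat\pi}\ge G\rho^\star-\Lambda/k-\varepsilon_k,\qquad J^\star_\gamma\le\rho^\star+\Lambda/k.$$

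If the MDP is weakly communicating, then $G\rho^\star=\rho^\star$. Otherwise, Lemma 6(3) gives
$$G\rho^\star\ge G\rho^{\widehat\pi}=\rho^{\widehat\pi}\ge\rho^\star-3\Lambda/k-2\varepsilon_k.$$
In either case,
$$\operatorname{err}_\gamma(\widehat\pi)\le3\varepsilon_k+\frac{5\Lambda}k\le C\sqrt{\frac{\Lambda LR^4}N}+\frac{C\Lambda LR^6}N.$$
The error is at most one, and $\min\{1,x\}\le\sqrt x$. This gives the stated bound. ∎

### B.3 Proof of Theorem 5

The states are $0$ and $1$, and the reward equals the state. The noise consists of independent Bernoulli variables $\xi^{(0)},\dots,\xi^{(A)}$. State $1$ moves to $0$ exactly when $\xi^{(0)}=1$. Under action $a\in\{1,\dots,A\}$, state $0$ moves to $1$ exactly when $\xi^{(a)}=1$.

All the means equal $p=\frac1{2\mathsf H}$, except that one unknown action $a^\star$ has mean $p(1+\zeta)$, where
$$\zeta=\tfrac12\min\big\{1,\sqrt{\mathsf H\log A/N}\big\}.$$
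Every policy induces an irreducible chain, so $\mathsf B=0$. The optimal bias span is $1/(2p+p\zeta)\le\mathsf H$.

A stationary policy $\pi$ leaves state $0$ with probability $x=p(1+\zeta\pi(a^\star\mid0))$, and
$$J_\gamma^\pi(0)=\frac{\gamma x}{1-\gamma+\gamma p+\gamma x}.$$
Since $\gamma\ge\frac12$ and $1-\gamma\le2p$, the derivative in $x$ is at least $1/(41p)$ on $[p,3p/2]$. Thus $\pi(a^\star\mid0)\le\frac12$ implies $\operatorname{err}_\gamma(\pi)\ge\zeta/82$.

Draw $a^\star$ uniformly. Comparing with the law in which all means equal $p$, the mutual information between $a^\star$ and the data is at most
$$N\,\mathrm{KL}\big(\mathrm{Ber}(p(1+\zeta))\,\|\,\mathrm{Ber}(p)\big)\le2Np\zeta^2\le\tfrac14\log A.$$
By Fano's inequality and $A\ge16$, every estimator of $a^\star$ fails with probability at least $\frac12$. Apply this to the estimator that returns the most likely action of $\widehat\pi$ at state $0$. For some $a^\star$, we then have $\widehat\pi(a^\star\mid0)\le\frac12$ with probability at least $\frac12$. ∎
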